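\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qd}{\Q_{\mathrm{diag}}}
\newcommand{\Qf}{\Q_{\mathrm{full}}}
\newcommand{\Ql}{\Q_{\mathrm{left}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Competitive Ratios\\ for Adaptive Bound Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McMahan and Streeter gave online algorithms whose regret on hyperrectangles and hyperellipsoids is at most $\sqrt2$ times their regret bound tuned in hindsight. Adaptive gradient descent lowers this ratio to $1$. We show that the optimal ratio is exactly $1/\sqrt2$. The same value is optimal against diagonal regularization on every $L_p$ ball, including the range $2<p<\infty$, where their guarantees grow with the dimension. It is also optimal on a class of mixed-norm balls, and against one-sided preconditioners on the spectral-norm ball. For $L_p$ balls with $p\ge2$ our algorithm has a closed form and takes linear time per round, and its regret is at most $0.887$ times the best bound obtainable with a full matrix in hindsight. The main tool is a strengthening of an inequality of Os\k{e}kowski that is preserved under composition of norms.
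\end{abstract}

\section{Introduction}
We study online convex optimization over a compact convex set $\F\subseteq\R^n$. In round $t$ the learner plays $x_t\in\F$ and then sees a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. Performance is measured by
\[
\Reg=\sum_{t=1}^T f_t(x_t)-\min_{x\in\F}\sum_{t=1}^T f_t(x).
\]
Neither $T$ nor a bound on the gradients is known in advance.

McMahan and Streeter \cite{MS} proved a regret bound that depends on a sequence of regularization matrices. Its best value in hindsight over a class $\Q$ is
\begin{equation}\label{eq:bench}
B^*(\Q)=\inf_{Q\in\Q}\Big(\frac12\max_{y\in\F-\F}y^\top Qy+\sum_{t=1}^Tg_t^\top Q^{-1}g_t\Big).
\end{equation}
The main classes are $\Qf$, the positive definite matrices, and $\Qd$, the diagonal ones. We call an algorithm \emph{$\kappa$-competitive} with $\Q$ if $\Reg\le\kappa B^*(\Q)$ on every sequence. This is the form of the main guarantees of \cite{MS}, which have $\kappa=\sqrt2$. Since we allow any algorithm, $\kappa$ can be less than one. We determine the least possible $\kappa$ on the sets for which \cite{MS} obtain $\sqrt2$, and on a considerably larger family.

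\subsection{The nested potential algorithm}
Let $\F$ be the unit $L_p$ ball with $2\le p\le\infty$, and let $1/p+1/q=1$. The algorithm stores $s_i=\sum_{\tau\le t}g_{\tau,i}$ and $G_i=\sum_{\tau\le t}g_{\tau,i}^2$. It computes
\begin{gather*}
m_i=\max\{2G_i-s_i^2,\ s_i^2\},\qquad
\psi_i=\begin{cases}2G_i^{q/2}-m_i^{q/2}&\text{if }s_i^2\le G_i,\\ |s_i|^q&\text{otherwise,}\end{cases}\\
m=\max\Big\{\sum_i\big(2G_i^{q/2}-\psi_i\big),\ \sum_i\psi_i\Big\},
\end{gather*}
and plays
\begin{equation}\label{eq:alg}
x_{t+1,i}=-s_i\,m_i^{q/2-1}\,m^{1/q-1},
\end{equation}
read as $0$ when $s_i=0$. We prove that
\begin{equation}\label{eq:lp}
\Reg\le2\Big(\sum_{i=1}^n\Big(\sum_{t=1}^Tg_{t,i}^2\Big)^{q/2}\Big)^{1/q},
\end{equation}
and that the constant $2$ is optimal for every $p$ and $n$. On a hyperrectangle with widths $D_i$ the bound becomes $\sum_iD_i\sqrt{G_i}$, half of that in \cite[Corollary 2]{MS}.

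At the endpoints $p=2$ and $p=\infty$, update \eqref{eq:alg} is the gradient of the function that Os\k{e}kowski \cite{Os} used to prove a sharp inequality for Hilbert-space martingales (applied coordinatewise when $p=\infty$). Those two cases of \eqref{eq:lp} therefore follow from his work and the Burkholder method of \cite{FRS18}. In between, the geometry is neither Euclidean nor a product, and a new argument is needed.

\subsection{Optimal competitive ratios}
The table lists the resulting ratios. The class $\Ql$ of one-sided preconditioners is defined in Section~\ref{sec:spectral}. Every entry $1/\sqrt2$ is optimal, even among randomized algorithms.

\begin{center}
\begin{tabular}{llccc}
Feasible set&Class&\cite{MS}&Gradient descent&This paper\\ \hline
Hyperrectangle&$\Qd$&$\sqrt2$&$1$ \cite{SM,DHS}&$1/\sqrt2$\\
Hyperellipsoid&$\Qf$&$\sqrt2$&$1$ \cite{SM,Or}&$1/\sqrt2$\\
$L_p$ ball, $1\le p\le2$&$\Qd$&$\sqrt2$&$1$ \cite{SM,Or}&$1/\sqrt2$\\
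$L_p$ ball, $2<p<\infty$&$\Qd$&$\sqrt2\,n^{1/p}$&&$1/\sqrt2$\\
Dual ball of a nested norm&$\Qd$&&&$1/\sqrt2$\\
Dual ball of a nested norm&$\Qf$&&&$\sqrt\pi/2$\\
Spectral-norm ball&$\Ql$&&$1$ \cite{Xie}&$1/\sqrt2$
\end{tabular}
\end{center}

The dual balls of nested norms, defined below, include all hyperrectangles and all $L_p$ balls with $p\ge2$. The entry $\sqrt2\,n^{1/p}$ comes from \cite[Theorem 3]{MS}.

\subsection{Large gradients and small gradients}
The lower bound uses one gradient that is much larger than its predecessors. When every gradient is small compared with the accumulated total, known algorithms achieve a leading constant below $2$, at the price of an additive term \cite{JMMM}. On hyperrectangles and hyperellipsoids there is no need to choose between the two regimes. Section~\ref{sec:blend} gives one algorithm that has the optimal ratio on all sequences and leading constant $\gamma\approx1.307$ when the gradients are small. This $\gamma$ is the optimal anytime constant for bounded gradients in one dimension \cite{HLPR}.

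\subsection{Notation and technical background}
By convexity it suffices to bound the regret for the linear losses $g_t\cdot x$. We write $g_{1:t}=\sum_{\tau\le t}g_\tau$. Squares and square roots of vectors are taken coordinatewise, and $G^{(t)}=\sum_{\tau\le t}g_\tau^2\in\R^n_+$.

The \emph{nested seminorms of exponent $q$} are generated by three rules.
\begin{enumerate}
\item For $w>0$, the map $s\mapsto w|s_i|$ is nested of exponent $2$.
\item If $\nu_1,\dots,\nu_k$ are nested of exponent $q$, so is $(\sum_j\nu_j^q)^{1/q}$.
\item If $\nu$ is nested of exponent $q$, it is nested of every exponent $q'\in[1,q)$.
\end{enumerate}
A \emph{nested norm} is a nested seminorm that is a norm. Examples are the weighted $L_q$ norms for $1\le q\le2$, and the mixed norms $(\sum_j\|s_{I_j}\|_{q_j}^q)^{1/q}$ for $1\le q\le q_j\le2$, where the groups $I_j$ may overlap. Any depth of nesting is allowed. A nested seminorm is a non-decreasing function of $|s_1|,\dots,|s_n|$. The \emph{dual ball} of $\nu$ is $\{x: x\cdot s\le\nu(s)\text{ for all }s\}$.

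\section{Analysis of the Nested Potential}
This section proves our main regret bound.

\begin{theorem}\label{thm:main}
Let $\F$ be the dual ball of a nested norm $\nu$. There is an explicit deterministic algorithm such that, for every $T$ and every sequence of losses,
\[
\Reg\le2\,\nu\big(\sqrt{G^{(T)}}\big).
\]
For $\nu=\|\cdot\|_q$ with $1\le q\le2$, the algorithm is \eqref{eq:alg}. If $1<q\le 2$, the same bound is attainable on every closed convex subset of the unit $L_p$ ball that contains $0$.
\end{theorem}

We will build a potential that dominates the learner's cumulative loss, following the rules that generate $\nu$. The usual requirement on such a potential is a linear lower bound on its increments. Our induction carries a stronger, nonlinear bound. Define
\[
J_q(\omega,z)=\omega\big(|1-z/\omega|^q-1\big)\quad(\omega>0),\qquad J_q(0,0)=0.
\]
The function $y\mapsto|1-y|^q-1$ is convex and vanishes at $0$. Hence $J_q$ is non-increasing in $\omega$, and Jensen's inequality gives
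\begin{equation}\label{eq:subadd}
\sum_jJ_q(\omega_j,z_j)\ge J_q\Big(\sum_j\omega_j,\sum_jz_j\Big).
\end{equation}
Also $J_q(\omega,z)\ge-\omega$ and $J_1(\omega,z)\ge-z$.

Consider functions $\Psi(s,G)\in\R$ and $h(s,G)\in\R^n$ on $\R^n\times\R^n_+$, and write
\[
N(G)=\nu(\sqrt G)^q,\qquad U(s,G)=2N(G)-\Psi(s,G).
\]
We call $(\Psi,h)$ a \emph{certificate} for $(\nu,q)$ if, for all $s$, $G$ and $g$:
\begin{enumerate}
\item[(C1)] $\Psi(s,G)\ge\nu(s)^q$, and $\Psi(0,0)=0$;
\item[(C2)] $h=0$ where $\Psi=0$, and $|h\cdot g|\le\Psi^{1-1/q}\,\nu(g)$ elsewhere;
\item[(C3)] $U(s+g,G+g^2)-U(s,G)\ge J_q\big(\Psi(s,G),\,h(s,G)\cdot g\big)$.
\end{enumerate}
The first two rules are easy to handle.

\begin{lemma}\label{lem:sum}
The pair $\Psi=w^2s_i^2$, $h=w^2s_ie_i$ is a certificate for $(w|s_i|,2)$. If $(\Psi_j,h_j)$ is a certificate for $(\nu_j,q)$ for each $j$, then $(\sum_j\Psi_j,\sum_jh_j)$ is a certificate for $((\sum_j\nu_j^q)^{1/q},q)$.
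\end{lemma}
\begin{proof}
For the first claim, (C1) and (C2) hold with equality. The increment of $U$ is $w^2(g_i^2-2s_ig_i)$. This equals $J_2(w^2s_i^2,w^2s_ig_i)$ if $s_i\ne0$, and is non-negative if $s_i=0$. For the second claim, $N$ and $U$ are additive. So (C1) is immediate, (C2) is H\"older's inequality, and (C3) follows from \eqref{eq:subadd}.
\end{proof}

The key step is that the exponent can be lowered with no loss in the constant. We prove this at the end of the section.

\begin{lemma}\label{lem:lower}
Let $(\Psi,h)$ be a certificate for $(\nu,q)$, where $\nu$ is nested. Let $1\le q'<q$, $\theta=q'/q$ and $m=\max\{U,\Psi\}$. Define
\[
\hat\Psi=\begin{cases}2N^\theta-U^\theta&\text{if }\Psi\le N,\\ \Psi^\theta&\text{if }\Psi\ge N,\end{cases}
\qquad \hat h=m^{\theta-1}h,
\]
with $\hat h=0$ where $m=0$. Then $(\hat\Psi,\hat h)$ is a certificate for $(\nu,q')$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
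By induction, the two lemmas give a certificate $(\Psi,h)$ for $(\nu,1)$. Play $x_{t+1}=-h(g_{1:t},G^{(t)})$, which lies in $\F$ by (C2). By (C3) and $J_1(\omega,z)\ge-z$,
\begin{equation}\label{eq:step}
U(s+g,G+g^2)\ge U(s,G)-h(s,G)\cdot g.
\end{equation}
Summing from $U(0,0)=0$ and using (C1),
\[
\sum_{t=1}^Tg_t\cdot x_t\le U(g_{1:T},G^{(T)})\le2\nu\big(\sqrt{G^{(T)}}\big)-\nu(g_{1:T}).
\]
The best fixed point has loss $-\nu(g_{1:T})$, so the regret bound follows. For the $L_q$ norm we lower each coordinate from exponent $2$ to $q$, add the results, and lower from $q$ to $1$. This yields \eqref{eq:alg}.

Now let $1<q\le2$, keep this $U$ and $h$, and let $\F\ni0$ be a closed convex subset of the $L_p$ ball. Put $\sigma(v)=\max_{x\in\F}(-v\cdot x)$, so that $0\le\sigma(v)\le\|v\|_q$. Define
\[
\bar U(s,G)=\max_{s'\in\R^n}\big(U(s',G)-\sigma(s-s')\big).
\]
The maximum is attained, because $U$ is continuous and $U(s',G)\le2\|\sqrt G\|_q-\|s'\|_q$. In state $(s,G)$, choose a maximizer $s'$ and play $x=-h(s',G)$.

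This point is feasible. If $G=0$, then $s=0$ and $U(s',0)=-\|s'\|_q$, so $s'=0$, $x=0$ and $\bar U(0,0)=0$. If $G\ne0$, then $U(\cdot,G)$ is continuously differentiable with gradient $-h$. Indeed, both branches of Lemma~\ref{lem:lower} give $\nabla\hat\Psi=\theta m^{\theta-1}\nabla\Psi$ when $N>0$, and a coordinate with $G_i=0$ contributes the $C^1$ function $|s_i|^q$. Optimality of $s'$ then gives $h(s',G)\in\partial\sigma(s-s')\subseteq-\F$.

Using $s'+g$ as a candidate in the next state, \eqref{eq:step} gives $\bar U(s+g,G+g^2)\ge\bar U(s,G)+g\cdot x$. So in the final state
\[
\Reg\le\bar U(s,G)+\sigma(s)\le2\|\sqrt G\|_q-\|s'\|_q-\sigma(s-s')+\sigma(s)\le2\|\sqrt G\|_q,
\]
where the last step uses $\sigma(s)\le\sigma(s-s')+\sigma(s')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
If $\Psi\le N$ then $U\ge0$ and $N=(U+\Psi)/2$, so concavity gives $2N^\theta-U^\theta\ge\Psi^\theta$. Thus $\hat\Psi\ge\Psi^\theta$ everywhere, and (C1) follows. Where $\Psi=0$ we have $\hat h=0$. Elsewhere $m\ge\Psi>0$, so
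\[
|\hat h\cdot g|\le\Psi^{\theta-1/q}\,\nu(g)=(\Psi^\theta)^{1-1/q'}\nu(g)\le\hat\Psi^{1-1/q'}\nu(g).
\]
This proves (C2).

For (C3), we claim that $\hat U=2N^\theta-\hat\Psi$ satisfies
\begin{equation}\label{eq:var}
\hat U=\max_{y\ge0,\ U+2y\ge0}\Big((U+2y)^\theta-2\big[(N+y)^\theta-N^\theta\big]\Big).
\end{equation}
In the interior of the feasible interval, the derivative in $y$ has the sign of $(N+y)-(U+2y)=\Psi-N-y$. So the maximum is attained at $y=\max\{\Psi-N,0\}$. There $U+2y=m$, and the value is $\hat U$, as claimed.

Fix this $y$, and let $U'$, $N'$, $\hat U'$ denote values at $(s+g,G+g^2)$. Write $z=h\cdot g$ and $J=J_q(\Psi,z)$. By (C3) for the given certificate,
\[
U'+2y\ge m+J\ge m-\Psi\ge0.
\]
Hence the same $y$ is feasible in \eqref{eq:var} at the new state. Moreover $N'\ge N$, and the bracket in \eqref{eq:var} is non-increasing in $N$ by concavity. Therefore
\[
\hat U'-\hat U\ge(m+J)^\theta-m^\theta.
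\]
If $\Psi=0$, then $J=0$ and $\hat h=0$, and (C3) holds. Otherwise put $\lambda=\Psi/m\in(0,1]$ and $\zeta=|1-z/\Psi|$. Then $m+J=m(1-\lambda+\lambda\zeta^q)$, and concavity gives
\[
(m+J)^\theta-m^\theta\ge m^\theta\lambda\,(\zeta^{q'}-1)=J_{q'}\big(m^{\theta-1}\Psi,\ \hat h\cdot g\big).
\]
Finally, $m^{\theta-1}\Psi\le\Psi^\theta\le\hat\Psi$, and $J_{q'}$ is non-increasing in its first argument.
\end{proof}

\section{Specific Feasible Sets and Competitive Ratios}
We first record two tools. The first bounds the benchmark from below. Its Gaussian argument is the one behind the little Grothendieck inequality and Nesterov's $\pi/2$ theorem \cite{Ne}.

\begin{lemma}\label{lem:bench}
Let $\F$ be the dual ball of a nested norm $\nu$, and write $G=G^{(T)}$. Then
\[
B^*(\Qd)\ge2\sqrt2\,\nu(\sqrt G),\qquad B^*(\Qf)\ge\frac4{\sqrt\pi}\,\nu(\sqrt G).
\]
If $\nu=\|\cdot\|_2$, then $B^*(\Qf)\ge2\sqrt2\,\nu(\sqrt G)$.
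\end{lemma}
\begin{proof}
By symmetry, the first term of \eqref{eq:bench} is $2H$ with $H=\max_{y\in\F}y^\top Qy$. Let $S$ be the second term. For $Q=\mathrm{diag}(\lambda)$ and any $y\in\F$,
\[
2H+S\ge\sum_i(2\lambda_iy_i^2+G_i/\lambda_i)\ge2\sqrt2\,y\cdot\sqrt G.
\]
Maximizing over $y$ gives the first claim.

For general $Q$, let $Z=\sum_t\xi_tg_t$ with independent standard normal $\xi_t$. By Cauchy--Schwarz, $\nu(Z)^2\le H\,Z^\top Q^{-1}Z$. Taking expectations,
\[
2H+S\ge2\sqrt{2HS}\ge2\sqrt2\,\big(\E\,\nu(Z)^2\big)^{1/2}.
\]
In the Euclidean case $\E\,\nu(Z)^2=\nu(\sqrt G)^2$. In general, Jensen's inequality gives $\E\,\nu(Z)\ge\nu(\E|Z|)=\sqrt{2/\pi}\,\nu(\sqrt G)$.
\end{proof}

The second tool is a version of the standard analysis of follow the regularized leader (FTRL).

\begin{lemma}\label{lem:ftrl}
Let $\rho_0=0,\rho_1,\rho_2,\dots$ be differentiable functions, where $\rho_t$ may depend on $g_1,\dots,g_t$. Suppose that
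\begin{equation}\label{eq:cond}
\rho_t(u)\ge\rho_{t-1}(x)+(\nabla\rho_{t-1}(x)-g_t)\cdot(u-x)\qquad\text{for all }x,u\in\F.
\end{equation}
Then playing $x_{t+1}\in\arg\min_{x\in\F}(g_{1:t}\cdot x+\rho_t(x))$ gives $\Reg\le\max_{u\in\F}\rho_T(u)$.
\end{lemma}
\begin{proof}
Let $\mu_t$ be the minimum value, so $\mu_0=0$. Condition \eqref{eq:cond} at $x=x_t$ gives
\[
g_{1:t}\cdot u+\rho_t(u)\ge\mu_{t-1}+g_t\cdot x_t+(g_{1:t-1}+\nabla\rho_{t-1}(x_t))\cdot(u-x_t).
\]
The last term is non-negative by optimality of $x_t$. Hence $\mu_t\ge\mu_{t-1}+g_t\cdot x_t$. Summing gives $\sum_tg_t\cdot x_t\le\mu_T\le g_{1:T}\cdot u+\rho_T(u)$ for all $u\in\F$.
\end{proof}

\subsection{Hyperrectangles, hyperellipsoids and $L_p$ balls}

\begin{theorem}\label{thm:ratios}
There are $1/\sqrt2$-competitive algorithms
\begin{enumerate}
\item[(a)] with $\Qd$, on every hyperrectangle, every $L_p$ ball with $1\le p\le\infty$, and the dual ball of every nested norm;
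\item[(b)] with $\Qf$, on every hyperellipsoid.
\end{enumerate}
On the dual ball of a nested norm, the same algorithm is $\sqrt\pi/2$-competitive with $\Qf$.
\end{theorem}
\begin{proof}
For dual balls of nested norms, combine Theorem~\ref{thm:main} and Lemma~\ref{lem:bench}. This covers $p\ge2$. It also covers hyperrectangles, which are translates of the dual balls of the norms $\sum_iD_i|s_i|/2$.

For $p<2$, the unit $L_p$ ball lies in the Euclidean ball, so the last part of Theorem~\ref{thm:main} gives regret at most $2\|\sqrt G\|_2$. The ball contains every $e_i$. So for $Q=\mathrm{diag}(\lambda)$ the expression in \eqref{eq:bench} is at least $2\lambda_{\max}+\sum_iG_i/\lambda_{\max}\ge2\sqrt2\,\|\sqrt G\|_2$.

For $\F=\{x:\|Ax\|_2\le1\}$ with $A$ positive definite, substitute $x\mapsto Ax$, $g\mapsto A^{-1}g$ and $Q\mapsto A^{-1}QA^{-1}$, as in \cite[Theorem 5]{MS}. This preserves the regret and $B^*(\Qf)$, and reduces (b) to the Euclidean case.
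\end{proof}

\subsection{One-sided regularization on the spectral-norm ball}\label{sec:spectral}
Now let the points and gradients be $k\times\ell$ matrices, with inner product $\ip XY=\tr(X^\top Y)$. We write $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_{\rm tr}$ for the trace norm. The class $\Ql$ consists of the maps $X\mapsto LX$ with $L$ positive definite. Put $V_t=\sum_{\tau\le t}g_\tau g_\tau^\top$. We run FTRL with
\begin{equation}\label{eq:matreg}
\rho_t(X)=\big\|(2V_t)^{1/2}\,[\,I\ \ X\,]\big\|_{\rm tr},
\end{equation}
where $[\,I\ \ X\,]$ is a $k\times(k+\ell)$ block matrix. This regularizer is convex.

\begin{theorem}\label{thm:matrix}
On any closed convex $\F\subseteq\{X:\|X\|_{\rm op}\le1\}$, FTRL with \eqref{eq:matreg} has
\[
\Reg\le2\tr V_T^{1/2}.
\]
If $\F$ is the whole ball and $k\le\ell$, the algorithm is $1/\sqrt2$-competitive with $\Ql$.
\end{theorem}
\begin{proof}
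We verify \eqref{eq:cond}. Fix $X,Y\in\F$, write $g=g_t$, and set
\[
P=(2V_{t-1})^{1/2},\qquad H=\big(P(I+XX^\top)P\big)^{1/2},\qquad W=PH^\dagger P,
\]
where $H^\dagger$ is the pseudoinverse. For every $X$, the matrix $H$ has the same range as $P$ and is positive definite on that range. So $\rho_{t-1}(X)=\tr H$ is differentiable, and
\[
\nabla\rho_{t-1}(X)=WX,\qquad \rho_{t-1}(X)=\tr\big(W(I+XX^\top)\big),\qquad W(I+XX^\top)W=2V_{t-1}.
\]
By the first two identities, the right side of \eqref{eq:cond} at $x=X$, $u=Y$ equals
\[
\tr W+\ip gX+\ip{WX-g}Y=\ip Z{[\,I\ \ Y\,]},\qquad Z=[\,W+gX^\top\ \ \ WX-g\,].
\]
The cross terms in $ZZ^\top$ cancel. By the third identity and $X^\top X\preceq I$,
\[
ZZ^\top=2V_{t-1}+g(I+X^\top X)g^\top\preceq2V_t.
\]
Hence $Z=(2V_t)^{1/2}K$ for some $K$ with $\|K\|_{\rm op}\le1$. Duality of the two norms gives $\ip Z{[\,I\ \ Y\,]}\le\rho_t(Y)$, which is \eqref{eq:cond}.

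Since $\|[\,I\ \ Y\,]\|_{\rm op}\le\sqrt2$, we have $\rho_T(Y)\le2\tr V_T^{1/2}$, and Lemma~\ref{lem:ftrl} gives the regret bound. On the whole ball with $k\le\ell$, we have $\max_X\tr(X^\top LX)=\tr L$. So
\[
B^*(\Ql)=\inf_{L\succ0}\big(2\tr L+\tr(L^{-1}V_T)\big)=2\sqrt2\tr V_T^{1/2}.\qedhere
\]
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lb}
Let $\F$ contain more than one point, and let $\Q$ be $\Qd$ or $\Qf$. Suppose an algorithm, which may be randomized and may know $T$, satisfies $\E\,\Reg\le\kappa B^*(\Q)$ on all sequences of $T$ linear losses. Then
\[
\kappa\ge\frac1{\sqrt2\,(1+T^{-1/2})}.
\]
The same holds for $\Ql$ on the spectral-norm ball with $k\le\ell$.
\end{theorem}
\begin{proof}
Choose a coordinate vector $e$ along which $\F$ has width $w>0$, and use gradients $g_t=c_te$. Taking $Q=\lambda ee^\top+\epsilon I$, letting $\epsilon\to0$ and optimizing $\lambda$ gives $B^*(\Q)\le\sqrt2\,w\|c\|_2$. For $\Ql$, take $e=e_1e_1^\top$ and $w=2$; the formula for $B^*(\Ql)$ gives the same inequality. So the expected regret is at most $Cw\|c\|_2$, where $C=\sqrt2\,\kappa$.

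On the sequence $c=(1,\dots,1)$, some round $t$ must therefore have
\[
\E\,e\cdot x_t\le\min_{x\in\F}e\cdot x+Cw/\sqrt T.
\]
Change $c_t$ to $-K$ and all later entries to $0$. This does not affect the distribution of $x_1,\dots,x_t$. Comparing with a maximizer of $e\cdot x$ gives
\[
Kw\big(1-C/\sqrt T\big)-Tw\le Cw\sqrt{K^2+T}.
\]
Letting $K\to\infty$ yields $1\le C(1+T^{-1/2})$.
\end{proof}

Thus the ratio $1/\sqrt2$ in Theorems~\ref{thm:ratios} and~\ref{thm:matrix} is optimal. So is the constant $2$ in Theorem~\ref{thm:main}, for every nested norm, since a smaller constant would give a smaller ratio by Lemma~\ref{lem:bench}.

\subsection{Simultaneous guarantees for small gradients}\label{sec:blend}
Let $E(z)=\int_0^ze^{w^2/2}\,dw$, let $\gamma$ be the positive root of $zE(z)=e^{z^2/2}$, and put $\Gamma=\gamma^2$.

\begin{theorem}\label{thm:blend}
On any closed convex subset of the Euclidean unit ball, a single algorithm guarantees
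\[
\Reg\le\min\Big\{2\sqrt V,\ \ \gamma\sqrt V+105M+26M\ln(V/M^2)\Big\},
\]
where $V=\sum_t\|g_t\|_2^2$ and $M=\max_t\|g_t\|_2>0$. On any closed convex subset of a hyperrectangle with widths $D_i$, the same holds with the sum over $i$ of $D_i/2$ times the one-dimensional bound for coordinate $i$.
\end{theorem}

By Lemma~\ref{lem:bench}, these algorithms also attain the optimal ratio on hyperrectangles and, after a change of variables, on hyperellipsoids.

We use the function $y(x)=\exp((z^2-\Gamma)/2)$, where $z\ge0$ solves $E(z)=E(\gamma)\|x\|_2$. Up to scaling, it is the convex conjugate of the potential in \cite{Da,HLPR}. Put $y_0=e^{-\Gamma/2}$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:y}
We have $1.2<\Gamma<1.71$, $\Gamma y_0<1$ and $\Gamma(1-y_0)<0.983$. On the unit ball, $y$ is smooth and $1$-Lipschitz, $y_0\le y\le1$, and $\Gamma\nabla^2y\succeq I/y$.
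\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:blend}]
Run FTRL with
\[
\rho_t(x)=a_t\Gamma y(x)+\tfrac12b_t\|x\|_2^2+c_t,\qquad a_0=b_0=c_0=0.
\]
Put $v_t=a_t+b_t$ and $R_t=\Gamma a_t+b_t/2+c_t$, so that $\rho_t\le R_t$ on the ball. Within a round, symbols without subscripts denote old values, $\Delta$ denotes an increment, and $\eta=\|g_t\|_2$. Rounds with $\eta=0$ change nothing. The others are of two kinds.
\begin{itemize}
\item A round is \emph{large} if $\eta>v/12$. Then $\Delta a=0$, $\Delta b=\sqrt{v^2+\eta^2}-v$ and $\Delta c=\frac32\Delta b$.
\item Otherwise it is \emph{small}. Put $\beta=b/v$, $\delta=\eta^2/(2v)$ and $\alpha=(1-\beta)/\Gamma+0.99\beta$. Then $\Delta a=\alpha\delta$, $\Delta b=0$ and
\[
\Delta c=\delta\big[\beta(1-0.99\,\Gamma y_0)+2(1-\beta)\eta/v\big].
\]
\end{itemize}
All increments are non-negative, and $1/\Gamma\le\alpha\le0.99$.

\emph{Condition \eqref{eq:cond}.} Fix $x,u$ in the unit ball. Let $d=\|u-x\|_2$ and
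\[
D=\rho_{t-1}(u)-\rho_{t-1}(x)-\nabla\rho_{t-1}(x)\cdot(u-x).
\]
By Lemma~\ref{lem:y}, $D\ge vd^2/2$. It suffices to show $\eta d-D\le\rho_t(u)-\rho_{t-1}(u)$.

In a large round, put $r=(3+\|u\|_2^2)/2$. Since $d^2\le2+2\|u\|_2^2$, we have $1+d^2/4\le r$, and so $d^2+(r-d^2/2)^2\le r^2$. Cauchy--Schwarz gives $\eta d+v(r-d^2/2)\le r\sqrt{v^2+\eta^2}$. That is, $\eta d-vd^2/2\le r\,\Delta b$, as required.

In a small round, if $d>2\eta/v$ then $\eta d-D\le0$. Otherwise $y\le\tilde y:=y(u)+2\eta/v$ on the segment from $x$ to $u$, so $D\ge(a/\tilde y+b)d^2/2$. Maximizing over $d$, and bounding a harmonic mean by an arithmetic mean,
\[
\eta d-D\le\frac{\delta}{(1-\beta)/\tilde y+\beta}\le\delta\big[(1-\beta)\tilde y+\beta\big].
\]
The increment $\rho_t(u)-\rho_{t-1}(u)$ exceeds the right side by $0.99\,\delta\beta\Gamma(y(u)-y_0)\ge0$. Lemma~\ref{lem:ftrl} now gives $\Reg\le R_T$.

\emph{The first bound.} We claim that $\Delta(v^2)\le\eta^2$ and $\Delta R\le2\Delta v$ in every round. In a large round both hold with equality. In a small round,
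\begin{align}
\Delta(v^2)&=\eta^2\big(\alpha+\alpha^2\eta^2/(4v^2)\big)\le\eta^2(0.99+1/576),\label{eq:dv}\\
\Delta R&=\delta\big[(1-\beta)(1+2\eta/v)+\beta\big(1+0.99\,\Gamma(1-y_0)\big)\big].\label{eq:dR}
\end{align}
Here $1+2\eta/v\le7/6\le2/\Gamma$ and $1+0.99\,\Gamma(1-y_0)\le1.98$, so $\Delta R\le2\alpha\delta=2\Delta v$. Therefore $R_t\le2v_t\le2\sqrt V$ for all $t\le T$.

\emph{The second bound.} Let $t_0$ be the last time with $v_{t_0}\le13M$. Then $R_{t_0}\le26M$, so we may assume $t_0<T$. A large round ends with $v\le\sqrt{145}\,M<13M$, so no round after $t_0$ is large. A small round has $\Delta v\le\eta/24$, so $v_{t_0}\ge12M$.

After $t_0$ we have $\beta\le13M/v$, $\delta\le\Gamma\Delta v$ and $\Delta v\le v$. By \eqref{eq:dR},
\[
\Delta R\le\delta(1+2\eta/v+\beta)\le\Gamma\Delta v\,(1+15M/v).
\]
Since $\Delta v/v\le2\ln(1+\Delta v/v)$ and $v_T\le\sqrt V$, summing gives
\begin{equation}\label{eq:RT}
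R_T\le26M+\Gamma v_T+15\,\Gamma M\ln(V/M^2).
\end{equation}
Next, $\Gamma\alpha\le1+\beta$, so \eqref{eq:dv} gives $\Gamma\Delta(v^2)\le\eta^2(1+14M/v)$. Using $\Delta(v^2)\le3v\,\Delta v$,
\[
\eta^2/\Gamma\ge\Delta(v^2)(1-14M/v)\ge\Delta(v^2)-42M\Delta v.
\]
Summing yields $V/\Gamma\ge v_T^2-169M^2-42Mv_T$, and hence $v_T\le\sqrt V/\gamma+46M$. Substituting this in \eqref{eq:RT} proves the second bound.

For a hyperrectangle, rescale each coordinate to $[-1,1]$ and add the $n$ one-dimensional regularizers. Condition \eqref{eq:cond} holds on each interval, so it holds for the sum.
\end{proof}

\section{Related work}
Adaptive regularization was introduced by McMahan and Streeter \cite{MS} and by Duchi, Hazan and Singer \cite{DHS}. Adaptive gradient descent has regret at most $\sqrt2\,D\sqrt V$ on a set of diameter $D$, and at most $\sqrt2\sum_iD_i\sqrt{G_i}$ on a hyperrectangle \cite{SM,Or}. These are the best purely multiplicative constants that we know of in the online learning literature. Later work \cite{GKS,Xie} extends this analysis to structured preconditioners, and gives $2\sqrt2\tr V_T^{1/2}$ on the spectral-norm ball \cite{Xie}. Scale-free FTRL is due to Orabona and P\'al \cite{OP}, and the large rounds of Theorem~\ref{thm:blend} use their type of step size.

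The closest work in technique is that of Os\k{e}kowski \cite{Os}. He proved the sharp inequality $\E\|\sum_td_t\|\le2\,\E(\sum_t\|d_t\|^2)^{1/2}$ for martingale differences in a Hilbert space. His special function is the case $q=2$, $q'=1$ of Lemma~\ref{lem:lower}, and \eqref{eq:matreg} is a matrix analogue of its conjugate. Foster, Rakhlin and Sridharan \cite{FRS18} developed the conversion of such functions into online algorithms. Our additions are condition (C3), which lets the construction be iterated, and the matrix argument. Taking the $g_t$ to be martingale differences in Theorems~\ref{thm:main} and~\ref{thm:matrix} extends his inequality with the same constant:
\[
\E\,\nu\Big(\sum_td_t\Big)\le2\,\E\,\nu\Big(\big(\textstyle\sum_td_t^2\big)^{1/2}\Big),\qquad
\E\Big\|\sum_td_t\Big\|_{\rm tr}\le2\,\E\tr\big(\textstyle\sum_td_td_t^\top\big)^{1/2}.
\]

For $L_p$ balls with $2<p<\infty$, McMahan and Streeter showed that the best diagonal matrix is generally not a multiple of the identity, but gave no algorithm with a dimension-free ratio. Levy and Duchi \cite{LD} proved that diagonal methods attain minimax rates on quadratically convex sets, which include these balls. The ZigZag algorithm \cite{FRS17} has data-dependent bounds of a similar order to \eqref{eq:lp}. It works in a supervised setting, where the direction of $g_t$ is seen before predicting, and its constant depends on $q$.

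Jiang, Mhammedi, Mohri and Mokhtari \cite{JMMM} obtain regret $\sqrt2\tr(V_T+M^2I)^{1/2}+O(\|g_1\|_{\rm tr})$ on the spectral-norm ball when a bound $M$ on $\|g_t\|_{\rm op}$ is known. This is smaller than our bound when $V_T$ is much larger than $M^2I$, but it does not give a competitive ratio. The constant $\gamma$ and its potential come from Davis \cite{Da} and from Harvey, Liaw, Perkins and Randhawa \cite{HLPR}. Related potentials were made gradient-adaptive in \cite{ZYCP}. What Theorem~\ref{thm:blend} adds is that this leading constant is compatible with the optimal competitive ratio.

\section{Conclusions}
The optimal ratio against the post-hoc bound of McMahan and Streeter is $1/\sqrt2$ on hyperrectangles, hyperellipsoids, all $L_p$ balls, the dual balls of nested norms, and the spectral-norm ball, each with its corresponding class of matrices. The constant is set by what one large gradient can cost, and a long sequence of gradients does not raise it.

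Several questions remain. On the cube, the optimal ratio against full matrices lies between $1/\sqrt2$ and $\sqrt\pi/2$. We do not know whether the constant $2$ holds on Schatten-$p$ balls for $2<p<\infty$, which would unify Theorem~\ref{thm:matrix} with \eqref{eq:lp}. Finally, we have proved the small-gradient refinement only for subsets of hyperrectangles and hyperellipsoids.

\appendix
\section{Proof of Lemma~\ref{lem:y}}\label{app}
With $w=z^2/2$, expanding in power series gives
\[
e^{z^2/2}-zE(z)=1-\sum_{j\ge1}\frac{w^j}{j!\,(2j-1)}.
\]
The sum increases in $w$, so the positive root $\gamma$ is unique. At $w=0.6$ the sum is below $e^{0.6}-1<1$. At $w=0.855$ its first four terms already exceed $1.0008$. Hence $1.2<\Gamma<1.71$. It follows that $\Gamma(1-y_0)<1.71(1-e^{-0.855})<0.983$. Also $\Gamma y_0=\Gamma e^{-\Gamma/2}\le2/e<1$.

Now regard $z$ and $y$ as functions of $r=\|x\|_2\in[0,1]$. Then $z$ increases from $0$ to $\gamma$, so $y$ increases from $y_0$ to $1$. The function $z$ is odd and analytic in $r$, so $y$ is smooth in $x$. Differentiating $E(z)=rE(\gamma)$ and using $\gamma E(\gamma)=e^{\Gamma/2}$ gives $z'=1/(\gamma y)$. Therefore
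\[
y'=z/\gamma\in[0,1],\qquad y''=1/(\Gamma y).
\]
The Hessian in $x$ has radial eigenvalue $y''$ and tangential eigenvalues $y'/r$. Since $y'(0)=0$ and $y''$ is decreasing, $y'/r\ge y''$. Thus $\Gamma\nabla^2y\succeq I/y$. \qed

\end{document}
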